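# Efficient fast rates for online learning of a neuron: when improperness helps

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential weights learns a single neuron under the square loss with regret $O(d\log T)$, but it takes exponential time. The usual efficient substitute is improper: approximate the activation by a polynomial and run a kernel method. The resulting regret bounds are polynomial in $T$ for analytic activations, and nearly linear in $T$ otherwise.

We show that this sacrifice is often unnecessary. For every twice continuously differentiable activation with non-vanishing derivative, a polynomial-time improper learner attains the optimal regret $O(d\log T)$ on adversarial data. The same holds for the log loss of regular likelihood models, with no convexity assumption. Proper learning, in contrast, is NP-hard already for $\tanh$.

We also locate the limit of this phenomenon. An efficient fast rate exists if the activation has $2a$ continuous derivatives wherever it changes at order $a$. Under the noisy XOR assumption, a jump in a derivative of order less than $2a$ rules out even regret $\mathrm{poly}(d)\,T^{1-\epsilon}$.

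## 1 Introduction

Improper learning avoids a hard optimization problem by moving to a larger, convex class of predictors. The learner then pays for the size of that class, and the price is often the difference between a fast rate and a slow one.

Hazan and Risteski (2018) showed that such a price can be unavoidable. For online sparse PCA, efficient learners cannot match the regret of the experts algorithm, even over a very loose relaxation, unless planted clique is easy. They also pointed to the absence of a theory saying *when* improperness gives efficiency at no cost in regret.

The simplest test for such a theory is a single neuron $x\mapsto\sigma(\langle w,x\rangle)$. Its square loss can have exponentially many local minima (Auer et al., 1995). Linearizing it to accuracy $1/T$ takes a polynomial whose degree grows with $T$, so the relaxed class keeps growing as data arrive. This leads to our question:

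*For which activations can an efficient learner achieve a fast rate on arbitrary data, if it is allowed to be **improper**?*

We answer this for all piecewise analytic activations, apart from one borderline case, and for many others. The answer is not governed by the usual approximation degree. For instance, $u+|u|^3$ is learnable at the optimal rate, while $u^2+|u|^3$ is hard.

The reason is the curvature of the square loss. A learner that predicts $c$ can afford an approximation error proportional to $(\sigma(u)-c)^2$. We show that polynomials of **constant** degree achieve this, provided the polynomial may depend on the prediction $c$.

## 2 Overview of results

Fix a continuous activation $\sigma$, defined on a neighborhood of $[-1,1]$, with $|\sigma|<1$. Other constant bounds on weights, inputs and labels are absorbed by rescaling $\sigma$. All examples are meant up to such rescaling.

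**Online learning of a neuron:** In each round $t=1,\dots,T$:

1. The adversary reveals $x_t\in\mathbb R^d$ with $\|x_t\|\le1$.
2. The learner predicts any $\hat y_t\in[-1,1]$.
3. The adversary reveals any $y_t\in[-1,1]$.

The benchmark is the best neuron in hindsight:
$$\text{Regret}=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\|w\|\le1}\sum_{t=1}^T\big(\sigma(\langle w,x_t\rangle)-y_t\big)^2 .$$

The horizon $T\ge2$ is known, and constants may depend on $\sigma$. Our algorithms are deterministic. We count real arithmetic operations. Evaluating an elementary function, evaluating $\sigma$ or its derivatives, and solving a univariate polynomial equation of constant degree each count as one step. The lower bounds apply to the expected regret of randomized learners.

Two local properties of $\sigma$ decide the outcome.

- $\sigma$ is **tame** if for every $u_0\in[-1,1]$ there is an $a\ge1$ such that $\sigma$ is $C^{2a}$ near $u_0$ and $\sigma^{(a)}(u_0)$ is its first nonzero derivative there. We call $a$ the *order* of $u_0$. The order of $\sigma$ is the largest order of a point, which is finite by compactness.
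- $\sigma$ is **rough** if there are $u_0\in(-1,1)$, $b>0$, $\kappa\ne0$ and a polynomial $P$ such that, as $t\to0$,
$$\sigma(u_0+t)=P(t)+\kappa\,t_+^b+o(|t|^b),\qquad \big(\sigma(u_0+t)-\sigma(u_0)\big)^2=o(|t|^b).$$
Here $t_+=\max(t,0)$.

The lower bounds for improper learners use the standard noisy XOR, or sparse LPN, assumption (Feige, 2002; Alekhnovich, 2003; see also Bresler and Harbuzova, 2026).

**Assumption 1.** *Fix $j\ge3$ and $\nu>0$. Consider $m=\lfloor n^{j/2-\nu}\rfloor$ pairs $(I,r)$, where the sets $I$ are independent uniform $j$-subsets of $[n]$. In the random case, the $r$ are independent uniform signs. In the planted case, $r=\prod_{i\in I}\omega_i$ for a uniform secret $\omega\in\{\pm1\}^n$, flipped independently with probability $1/4$. No polynomial-time algorithm identifies the case with probability $1-o(1)$.*

Our main result is the following.

**Theorem 1.** *Let $\epsilon>0$ be any constant.*

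1. (Fast rate, efficiently) *If $\sigma$ is tame of order $a$, a polynomial-time learner has regret $O(d^{2a}\log T)$.*
2. (Optimal rate, efficiently) *If $\sigma$ is $C^2$ and $\sigma'$ does not vanish on $[-1,1]$, a polynomial-time learner has regret $O(d\log T)$.*
3. (Flat points have a price) *Under Assumption 1, if $\sigma$ is tame with a point of order $a\ge3$ in $(-1,1)$, no polynomial-time learner has regret $d^{a/2-\epsilon}\,\mathrm{polylog}(T)$.*
4. (Rough points prevent learning) *Under Assumption 1, if $\sigma$ is rough, no polynomial-time learner has regret $\mathrm{poly}(d)\,T^{1-\epsilon}$.*
5. (Improperness is necessary) *For $\sigma=\tanh$, no polynomial-time proper learner has regret $\mathrm{poly}(d)\,T^{1-\epsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

In parts 1 and 2, the exponent of the running time depends on $\sigma$. Theorem 2 also gives a fast rate with an absolute exponent. Corollary 6 treats an unknown activation, and Theorem 7 extends part 2 to likelihood models.

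Suppose $\sigma$ is nonconstant and piecewise analytic, meaning that it has finitely many pieces, each analytic up to its endpoints. At a breakpoint, let $b$ be the first order at which the one-sided derivatives differ. Let $a\geq 1$ be the first order at which one of them is nonzero. Then $\sigma$ is tame if $b>2a$ at every breakpoint, and rough if $b<2a$ at some breakpoint.

| Activation | Efficient regret |
|---|---|
| logistic, $\tanh$, softplus, $u+\lvert u\rvert^3$ near $0$ | $O(d\log T)$ |
| any nonconstant analytic function, such as GELU or $\cos$ | $\mathrm{poly}(d)\log T$ |
| ReLU and its powers, leaky ReLU, $u+u_+^{1.99}$, $u^2+\lvert u\rvert^3$ | not $\mathrm{poly}(d)\,T^{1-\epsilon}$ |

The case $b=2a$, which includes ELU, is left open.

## 3 Prior work

### 3.1 Learning a neuron

Earlier efficient algorithms change the problem or settle for a slow rate. Helmbold et al. (1999) replace the square loss by a convex matching loss. Kakade et al. (2011) assume that the conditional mean of the label is a neuron, and Doron-Arad et al. (2026) study realizable sequences. For arbitrary labels, Diakonikolas et al. (2022) and Gollakota et al. (2023) obtain approximation guarantees, such as a constant multiple of the optimal loss. These do not give sublinear regret.

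The closest work is the kernel method of Shalev-Shwartz et al. (2011), extended by Zhang et al. (2016) and Goel et al. (2017). It competes with the optimal loss itself. For a sigmoid its regret bound is $T^{1-c}$, where $c\le1/2$ deteriorates with the norm bound. For activations of finite smoothness, its guarantee needs exponentially many samples in a power of the inverse accuracy. We know of no earlier efficient logarithmic regret bound in this setting, even for $\tanh$.

Theorem 1 should be compared with what unbounded computation achieves. Exponential weights over $N$ experts has regret $(\log N)/\alpha$ for an $\alpha$-exp-concave loss (Cesa-Bianchi and Lugosi, 2006, Section 3.3), and our loss is $1/8$-exp-concave. A $1/T$-net of the ball therefore gives regret $O(d\log T)$ for every Lipschitz $\sigma$.

This is optimal in the setting of part 2 once $T\ge d^3$. Query each basis vector $\lfloor T/d\rfloor$ times, with $\pm1$ labels of mean $\sigma(w_i)$. These means can vary independently over intervals of length $\Theta(d^{-1/2})$. By the van Trees inequality (Gill and Levit, 1995), the $s$-th query of a coordinate has expected excess loss $\Omega(1/(d+s))$. The sum is $\Omega(d\log T)$.

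### 3.2 Improper learning and its hardness

Improperness is known to improve the regret constant for convex losses, notably in logistic regression (Foster et al., 2018; Jézéquel et al., 2021). Here it overcomes NP-hardness.

We use several existing ideas. Solving an equation for one's own prediction is defensive forecasting (Vovk et al., 2005). The potential in Lemma 4 is that of the second-order perceptron (Cesa-Bianchi et al., 2005). Guessing the update times of a mistake-bounded learner is due to Ben-David et al. (2009). Gaussian weights with quadratic surrogates appear in Jézéquel et al. (2021), and tilting a density by its observed information appears in Takeuchi and Barron (2013).

On the negative side, Goel et al. (2017) derived hardness for the ReLU from its correlation with parities. We compare that correlation with the variance of the neuron, which produces the threshold $b=2a$. As in Hazan and Risteski (2018), the learner serves as a distinguisher. The exponential-moment test we use also appears in Assos et al. (2026). Šíma (2002) proved proper training of a sigmoid neuron NP-hard without a constant norm bound.

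## 4 Part I: Fast rates for tame activations

We begin with part 1 of Theorem 1, in a more detailed form.

**Theorem 2** (Efficient fast rate; restated). *Let $\sigma$ be tame of order $a$. There is a constant $J$, and there are learners with regret $O(d^J\log T)$ and $O(\sqrt T)$ respectively, whose running times are polynomials of absolute degree. There is also a polynomial-time learner with regret $O(d^{2a}\log T)$.*

The proof rests on three lemmas. The first is the approximation result announced in the introduction.

**Lemma 3.** *Let $\sigma$ be tame of order $a$. There is a $J$ such that for every $c\in[-1,1]$, some polynomial $p_c$ of degree at most $J$ satisfies*
$$|\sigma(u)-p_c(u)|\le\tfrac18(\sigma(u)-c)^2\tag{4.1}$$
*on $[-1,1]$. There is also a $\delta>0$ such that degree $2a$ suffices on any subinterval of length at most $2\delta$. In both cases the coefficients are uniformly bounded.*

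The second turns such approximations into a learner. Let $\mathcal G$ be the set of multiples of $1/T$ in $[-1,1]$.

**Lemma 4.** *Suppose that before predicting in round $t$, the learner receives vectors $\Phi_t(c)$, $c\in\mathcal G$, of norm $O(1)$ in a Hilbert space. Call a sequence $f_t\in[-1,1]$ admissible if some $\Psi$ of norm $O(1)$ satisfies*
$$|f_t-c-\langle\Psi,\Phi_t(c)\rangle|\le\tfrac18(f_t-c)^2+O(1/T)\quad\text{for all }t,c.\tag{4.2}$$
*One can achieve regret $O(\sqrt T)$ against all admissible sequences. If the space has dimension $D$, one can achieve $O(D\log T)$. Both learners use only inner products and $\mathrm{poly}(T)$ operations.*

The third says that a coarse estimate of $\langle w,x_t\rangle$ is nearly free. For use in Part II, we state it for inputs $X_t\in\mathbb R^{k\times d}$ of operator norm at most one, with $k$ constant. At present $X_t=x_t^\top$.

**Lemma 5.** *Fix $\delta>0$ and an exp-concave loss. Suppose a learner receives with each $X_t$ a hint $m_t=X_tv_t$, where $\|v_t\|\le1$. Suppose it has regret at most $R$ against every $w$ in the unit ball such that $\|X_tw-m_t\|\le\delta$ for all $t$. Then there is a learner without hints that has regret $R+O(\log T)$ against the whole ball and is slower by a factor $T^{O(k/\delta^2)}$.*

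*Proof of Theorem 2.* Write $p_c(u)-c=\sum_{i\le J}\pi_i(c)u^i$, and set
$$\Phi_t(c)=\big(\pi_i(c)\,x_t^{\otimes i}\big)_{i\le J},\qquad \Psi=\big(w^{\otimes i}\big)_{i\le J}.$$
Then (4.1) gives (4.2) for $f_t=\sigma(\langle w,x_t\rangle)$. The dimension is $O(d^J)$, and inner products are computed from the numbers $\langle x_s,x_t\rangle$.

To find the coefficients, impose their uniform bound and impose (4.1) at $T$ equally spaced points. This is a feasible linear program in a constant number of variables. Both sides of (4.1) are Lipschitz, so any solution satisfies it everywhere up to $O(1/T)$. Lemma 4 now gives the first two claims.

For the last claim, use in round $t$ the polynomials of degree $2a$ for the interval $[m_t-\delta,m_t+\delta]\cap[-1,1]$. Then remove the hints by Lemma 5. □

It remains to prove the lemmas.

*Proof of Lemma 3.* Write $\sigma[z_1,\dots,z_l]$ for divided differences. Let $I$ be a compact interval on which $\sigma$ is $C^{2r}$ and $|\sigma^{(r)}|\ge\lambda>0$.

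We first bound $|\sigma-c|$ from below by a polynomial. Put $g_0=\sigma-c$. For $l=1,\dots,r$, let $z_l$ minimize $|g_{l-1}|$ on $I$, and put
$$g_l(u)=\frac{g_{l-1}(u)-g_{l-1}(z_l)}{u-z_l}=\sigma[z_1,\dots,z_l,u].$$
The choice of $z_l$ gives $|u-z_l|\,|g_l(u)|\le2|g_{l-1}(u)|$ on $I$. The mean value theorem for divided differences gives $|g_r|\ge\lambda/r!$. Hence $q(u)=\prod_{l\le r}(u-z_l)$ satisfies
$$|q(u)|\le C\,|\sigma(u)-c|\quad\text{on }I,\qquad C=2^rr!/\lambda.\tag{4.3}$$
Let $Z$ list each root of $q$ twice, and let $H$ be the Hermite interpolant of $\sigma$ at $Z$. Newton's formula reads
$$\sigma(u)=H(u)+q(u)^2\,\sigma[Z,u].\tag{4.4}$$
By (4.3), replacing $\sigma[Z,u]$ with a polynomial within the *constant* error $1/(8C^2)$ gives (4.1).

*Short intervals.* Cover $[-1,1]$ by the interiors of finitely many intervals as above, each with $r\le a$. For small $\delta$, every subinterval of length at most $2\delta$ lies inside one of them. Run the construction on that subinterval. There $\sigma[Z,u]$ is a value of $\sigma^{(2r)}/(2r)!$, so by uniform continuity a constant approximates it well enough. The resulting polynomial has degree at most $2r$. Its coefficients are bounded because the divided differences are.

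*The whole interval.* Fix $c_0$. The solutions of $\sigma=c_0$ in $[-1,1]$ are isolated, so there are finitely many. Surround them by disjoint intervals $I_i$ as above, with orders $r_i$, such that $\sigma$ is $C^{2r_i}$ on a neighborhood of $I_i$.

For $c$ near $c_0$, the function $|\sigma-c|$ is bounded below on the rest of $[-1,1]$. Let $q$ be the product of the polynomials constructed on the $I_i$, with $q=1$ and $H=0$ if there are none. Then (4.3) holds on $[-1,1]$ with a larger constant, and (4.4) still holds.

A divided difference is continuous in its nodes provided the function is $C^{l-1}$ near any point where $l$ nodes coincide. This follows by induction, using the recurrence when two nodes differ and the mean value theorem when all coincide. In $\sigma[Z,u]$, nodes can coincide only in some $I_i$, and then at most $2r_i+1$ of them do.

So $\sigma[Z,u]$ is jointly continuous on a compact set. The functions $\sigma[Z,\cdot]$ are therefore bounded and equicontinuous, and their Bernstein polynomials of one fixed degree achieve the required error. Finitely many neighborhoods of values $c_0$ cover $[-1,1]$, which gives $J$. Finally, (4.1) bounds $p_c$ on $[-1,1]$, and hence bounds its coefficients. □

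*Proof of Lemma 4.* Extend $\Phi_t$ to $[-1,1]$ by linear interpolation. This preserves (4.2), with a larger $O(1/T)$ term. For a parameter $\lambda\ge1$, define
$$g_t=(y_t-\hat y_t)\,\Phi_t(\hat y_t),\qquad s_t=\sum_{i\le t}g_i,\qquad A_t=\lambda I+\tfrac1{16}\sum_{i\le t}g_ig_i^\top .$$
In round $t$, let $S(c)=\langle A_{t-1}^{-1}s_{t-1},\Phi_t(c)\rangle$. If $S(1)\ge0$, predict $1$. Otherwise, if $S(-1)\le0$, predict $-1$. Otherwise, predict a zero of the piecewise linear function $S$. Whatever the label,
$$\langle A_{t-1}^{-1}s_{t-1},g_t\rangle\le0.\tag{4.5}$$
If $G$ has columns $g_1,\dots,g_{t-1}$, then $A_{t-1}^{-1}s_{t-1}=G(\lambda I+G^\top G/16)^{-1}\mathbf 1$. Thus inner products suffice.

Put $r=y_t-\hat y_t$, $e=f_t-\hat y_t$ and $\tilde e=\langle\Psi,\Phi_t(\hat y_t)\rangle$, so that $|r|,|e|\le2$. By (4.2), the regret of the round is
$$2re-e^2\le2r\tilde e-\tfrac12e^2+O(1/T).$$
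Also $|\tilde e|\le\frac54|e|+O(1/T)$, so $\frac1{16}(r\tilde e)^2\le\frac12e^2+O(1/T)$. Since $r\tilde e=\langle\Psi,g_t\rangle$, the total regret is at most
$$2\langle\Psi,s_T\rangle-\Psi^\top A_T\Psi+\lambda\|\Psi\|^2+O(1)\ \le\ s_T^\top A_T^{-1}s_T+O(\lambda).$$

By the Sherman–Morrison formula, $A_t^{-1}g_t$ is a positive multiple of $A_{t-1}^{-1}g_t$. Together with (4.5) and $A_t\succeq A_{t-1}$, this gives
$$s_t^\top A_t^{-1}s_t\le s_{t-1}^\top A_{t-1}^{-1}s_{t-1}+g_t^\top A_t^{-1}g_t .$$
The last term is $O(1/\lambda)$, so $\lambda=\sqrt T$ gives regret $O(\sqrt T)$. In finite dimension it is also at most $16\log(\det A_t/\det A_{t-1})$. With $\lambda=1$, these terms sum to $O(D\log T)$. □

*Proof of Lemma 5.* Put $\delta'=\delta/\sqrt k$, and consider a procedure that knows $w$. It starts at $v=0$. In round $t$, as long as $\|X_t(w-v)\|>\delta$, some signed row $r$ of $X_t$ has $\langle r,w-v\rangle\ge\delta'$. The procedure adds $\delta'r$ to $v$ and projects onto the unit ball.

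Each update lowers $\|w-v\|^2$ by at least $\delta'^2$. So there are at most $k/\delta^2$ updates in total, each described by a round, a row and a sign.

Make one expert for each of the at most $(2kT+1)^{k/\delta^2}$ lists of updates. The expert replays its list and feeds the hints $X_tv$ to its own copy of the learner. For every $w$, some expert supplies valid hints. Exponential weights over the experts adds $O(\log T)$ to the regret. □

For increasing activations, the learner need not even know $\sigma$.

**Corollary 6.** *Fix $\gamma,M>0$. A polynomial-time learner has regret $O(\sqrt T)$ against all pairs $(\sigma,w)$ such that $\|w\|\le1$, $|\sigma|\le1$, $\sigma'\ge\gamma$, and the first three derivatives of $\sigma$ are bounded by $M$.*

*Proof.* Integrate a Bernstein polynomial of $\sigma''$ twice. This gives a polynomial $P$, with degree and coefficients bounded in terms of $\gamma$ and $M$, such that $|(\sigma-P)''|\le\gamma^2/4$.

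Let $z(c)$ minimize $|\sigma-c|$ on $[-1,1]$. Let $p_c$ be $P$ plus the tangent line of $\sigma-P$ at $z(c)$. Then
$$|\sigma(u)-p_c(u)|\le\gamma^2(u-z(c))^2/8\le(\sigma(u)-c)^2/8 .$$

The coefficients $\pi_i(c)$ of $p_c-c$ are bounded Lipschitz functions of $c$. They therefore have bounded norm in the Sobolev space $H^1[-1,1]$, which under an equivalent norm has reproducing kernel $K_c(c')=e^{-|c-c'|}$. Apply Lemma 4 with $\Phi_t(c)=(K_c\otimes x_t^{\otimes i})_i$ and $\Psi=(\pi_i\otimes w^{\otimes i})_i$. The vectors $\Phi_t(c)$ do not depend on $\sigma$. □

## 5 Part II: The optimal rate for regular models

To reach $d\log T$, we maintain Gaussian weights on $w$ and update them with quadratic, possibly non-convex, surrogate losses. Hints keep the variance small in the direction being queried. An improper prediction gains an amount proportional to this variance, and that gain pays for the error of the surrogate.

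The argument works in a more general game. The learner sees $X_t\in\mathbb R^{k\times d}$ as in Lemma 5, predicts $p_t$, and pays an exp-concave loss $L(p_t,y_t)$. A comparator $w$ in the unit ball pays $\ell(X_tw,y_t)$. Call the model **regular** if there are $M,\gamma,\delta_0>0$ with the following properties.

- **(R1)** On the ball of radius $1+\delta_0$, the gradient and Hessian of $\ell(\cdot,y)$ have norm at most $M$. The Hessian is uniformly continuous, uniformly in $y$. These derivatives can be evaluated.
- **(R2)** For every $\mu$ in that ball and every $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le\delta_0$, one can compute a prediction $p$ such that, for all $y$,
$$L(p,y)\le\ell(\mu,y)+\tfrac12\langle\nabla^2\ell(\mu,y),\Sigma\rangle-\gamma\operatorname{tr}\Sigma .$$

**Theorem 7** (Efficient optimal rate; restated and extended). *Every regular model has a polynomial-time learner with regret $O(d\log T)$. The following models are regular:*

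1. *the square loss of a $C^2$ neuron with non-vanishing derivative;*
2. *the log loss of a family of densities $p_\theta$ such that $\ell=-\log p_\theta$ satisfies (R1), and whose Fisher information can be evaluated and satisfies $F(\theta)\succeq\iota I$ for a constant $\iota>0$.*

The second item includes Cauchy and Student regression, and logistic regression with a fixed label-flip probability below $1/2$.

*Proof.* We first check the two examples.

For the neuron, (R1) is immediate. Predict $p=\sigma(\mu)+\frac12\sigma''(\mu)\Sigma$. Since $\ell''=2\sigma'^2+2(\sigma-y)\sigma''$,
$$(p-y)^2=\ell(\mu,y)+\tfrac12\ell''(\mu,y)\Sigma-\sigma'(\mu)^2\Sigma+\tfrac14\sigma''(\mu)^2\Sigma^2 .$$
This gives (R2) for small $\delta_0$. Clipping $p$ to $[-1,1]$ only helps.

For the log loss, (R1) permits differentiation under the integral, so $\mathbb E_{y\sim p_\mu}\nabla^2\ell(\mu,y)=F(\mu)$. Put $\zeta(y)=\frac12\langle\nabla^2\ell(\mu,y)-F(\mu),\Sigma\rangle$. It has mean zero, and $|\zeta|\le M\operatorname{tr}\Sigma\le\frac12$ for small $\delta_0$. Hence $p=(1-\zeta)p_\mu$ is a density. The inequality $-\log(1-\zeta)\le\zeta+\zeta^2$ gives (R2) with $\gamma=\iota/4$, again for small $\delta_0$.

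*The learner.* Choose $\delta$ so that $2\delta\le\min(\delta_0,1)$ and the Hessian varies by at most $\gamma$ over distances up to $3\delta$. By Lemma 5, we may assume hints of accuracy $\delta$. Let $\eta=\gamma/(4(M+\gamma)^2)$.

Maintain an unnormalized Gaussian density $W$ on $\mathbb R^d$, initially that of $N(0,I/d)$. Expectations below are over $v$ drawn from the normalized $W$. Round $t$ has three steps.

1. Multiply $W(v)$ by $\exp\big(-\lambda(\|X_tv-m_t\|^2-4\delta^2)\big)$, using the least $\lambda\ge0$ for which afterwards $\mathbb E\|X_tv-m_t\|^2\le4\delta^2$.
2. Let $\mu$ and $\Sigma$ be the mean and covariance of $X_tv$. Predict as in (R2).
3. Multiply $W(v)$ by $e^{-\eta q_t(v)}$. Here, with $\Delta=X_tv-\mu$,
$$q_t(v)=\ell(\mu,y_t)+\langle\nabla\ell(\mu,y_t),\Delta\rangle+\tfrac12\Delta^\top\big(\nabla^2\ell(\mu,y_t)-\gamma I\big)\Delta .$$

In step 1, the expectation is a rational function of $\lambda$ of degree at most $2k$. It tends to zero as $\lambda\to\infty$, because $m_t$ is in the range of $X_t$. So $\lambda$ exists and can be computed.

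The logarithm of the total mass has derivative $4\delta^2-\mathbb E\|X_tv-m_t\|^2$ in $\lambda$, which is negative below the chosen value. Thus step 1 does not increase the mass. It also ensures $\|\mu-m_t\|\le2\delta$ and $\operatorname{tr}\Sigma\le4\delta^2$, so (R2) applies.

*The mass pays for the learner's loss.* Write $\Delta=\Sigma^{1/2}\xi$ with $\xi$ standard normal. Then
$$q_t-\mathbb Eq_t=\langle g,\xi\rangle+\tfrac12(\xi^\top A\xi-\operatorname{tr}A),$$
where $\|g\|^2\le M^2\operatorname{tr}\Sigma$ and $\|A\|_F\le(M+\gamma)\operatorname{tr}\Sigma$. Since $\eta\|A\|\le1/4$, the Gaussian integral gives
$$\begin{aligned}\log\mathbb Ee^{-\eta(q_t-\mathbb Eq_t)}&=\tfrac{\eta^2}2g^\top(I+\eta A)^{-1}g+\tfrac12\big(\eta\operatorname{tr}A-\log\det(I+\eta A)\big)\\&\le\eta^2\big(\|g\|^2+\|A\|_F^2\big)\le\tfrac{\eta\gamma}2\operatorname{tr}\Sigma .\end{aligned}$$
In particular the new mass is finite, so $W$ remains Gaussian. By (R2), $L(p_t,y_t)\le\mathbb Eq_t-\frac\gamma2\operatorname{tr}\Sigma$. Step 3 therefore multiplies the mass by at most $e^{-\eta L(p_t,y_t)}$, and at the end
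$$\int W\le\exp\Big(-\eta\sum_tL(p_t,y_t)\Big).\tag{5.1}$$

*The comparator keeps the mass large.* Let $w$ agree with the hints, and consider $v$ within $\delta/T$ of $w$. Then $\|X_tv-m_t\|\le2\delta$, so every factor from step 1 is at least one at $v$.

Moreover $\|X_tw-\mu\|\le3\delta$ in each round. Taylor's theorem and the choice of $\delta$ give $q_t(w)\le\ell(X_tw,y_t)$. Hence $q_t(v)\le\ell(X_tw,y_t)+O(1/T)$.

The set of such $v$ contains a cube of side $2\delta/(T\sqrt d)$, on which the initial density is at least $(d/2\pi)^{d/2}e^{-2d}$. Consequently
$$\int W\ge\exp\Big(-\eta\sum_t\ell(X_tw,y_t)-O(d\log T)\Big).$$
Comparing this with (5.1) proves the theorem. □

## 6 Part III: Impossibility results

### 6.1 Flat and rough activations

Near a point $u_0$, a neuron gains from its correlation with a hidden parity and loses from its own variance. We show that learning is hard whenever the gain is the larger of the two.

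**Theorem 8** (Hardness for improper learners; restated). *Parts 3 and 4 of Theorem 1 hold.*

Fix $u_0\in(-1,1)$ and $j\ge3$. Put $c_0=\sigma(u_0)$, $\beta=1-|c_0|$ and $h=(1-|u_0|)/\sqrt{jn}$. For uniform $z\in\{\pm1\}^j$, define
$$g(z)=\sigma\Big(u_0+h\sum_iz_i\Big)-c_0,\qquad \rho=\mathbb E\Big[g(z)\prod_iz_i\Big],\qquad V=\max_zg(z)^2 .$$

**Lemma 9.** *Let $m$ be as in Assumption 1, and let $\tau\le\mathrm{poly}(n)$ be odd with $\tau V=O(1)$. Suppose $\Gamma=\beta|\rho|\sqrt{\tau/2}-\tau V$ is positive and $m\Gamma^2\to\infty$. Under Assumption 1, no polynomial-time learner has regret at most $m\Gamma/8$ for $d=n+1$, $T=m\tau$ and all large $n$.*

**Lemma 10.** *Let $D_j(\psi)=\mathbb E[\psi(\sum_iz_i)\prod_iz_i]$. For every $b>0$, we have $D_j(t_+^b)\ne0$ for infinitely many $j$.*

*Proof of Theorem 8.* Let $\sigma$ be rough at $u_0$. Take a large $j>\deg P$ from Lemma 10. Since $D_j$ annihilates polynomials of degree less than $j$, we have $|\rho|=\Theta(h^b)$, whereas $V=o(h^b)$.

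With $\tau=1$ and $\nu=1$, we get $\Gamma=\Theta(n^{-b/2})$ and $T=\lfloor n^{j/2-1}\rfloor$. Given $C$ and $\epsilon$, a large enough $j$ makes $m\Gamma^2\to\infty$ and $d^CT^{1-\epsilon}=o(m\Gamma)$. Lemma 9 proves part 4.

Now let $u_0$ have order $a\ge3$, and take $j=a$. Since $D_a(t^a)=a!$, Taylor's theorem gives $|\rho|=\Theta(h^a)$ and $V=\Theta(h^{2a})$. Let $\tau$ be the odd integer nearest to $\beta^2\rho^2/(8V^2)=\Theta(n^a)$. Then $\tau V$ and $\Gamma$ are both $\Theta(1)$. Lemma 9 rules out regret $o(n^{a/2-\nu})$ at a polynomial horizon. Taking $\nu<\min(\epsilon,1)$ proves part 3. □

*Proof of Lemma 9.* For each equation $(I,r)$, draw uniform signs $\xi_i$ for $i\in I$, and form the unit vector
$$x=\Big(\sqrt{|u_0|},\ \sqrt{(1-|u_0|)/j}\ \sum_{i\in I}\xi_ie_i\Big).$$
Present $x$ for $\tau$ rounds, with labels $c_0+\beta\zeta_1,\dots,c_0+\beta\zeta_\tau$. The signs $\zeta_l$ are uniform conditioned on their majority being $\operatorname{sgn}(\rho)\,r\prod_i\xi_i$.

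Suppose a learner has expected regret at most $m\Gamma/8$. Average the predictions of $T^3$ independent copies. By convexity and Chebyshev's inequality, the average has regret at most $m\Gamma/8+1$ with probability $1-o(1)$. Let
$$G=\sum_t\big[(c_0-y_t)^2-(\hat y_t-y_t)^2\big]$$
be its gain over the constant $c_0$. Answer "planted" if $G\ge m\Gamma/4$. Note that $m\Gamma\to\infty$.

In the random case, all the $\zeta$ are independent uniform signs, independent of the inputs. With $\alpha=\hat y_t-c_0$, a round contributes $2\beta\zeta\alpha-\alpha^2$ to $G$. As $\cosh(\beta\alpha)e^{-\alpha^2/2}\le1$, we have $\mathbb Ee^{G/2}\le1$. The test errs with probability at most $e^{-m\Gamma/8}$.

In the planted case, take the unit vector
$$w=\Big(\operatorname{sgn}(u_0)\sqrt{|u_0|},\ \sqrt{(1-|u_0|)/n}\ \omega\Big).$$
Then $\sigma(\langle w,x\rangle)=c_0+g(z)$, where $z_i=\xi_i\omega_i$. The gain of $w$ on one equation is $2\beta g(z)\sum_l\zeta_l-\tau g(z)^2$.

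Given $z$, the majority equals $\operatorname{sgn}(\rho)\prod_iz_i$ with probability $3/4$. The size $|\sum_l\zeta_l|$ is independent of both, and has mean at least $\sqrt{\tau/2}$ by Khintchine's inequality. So the gain has mean at least $\Gamma$ and second moment at most $8\tau V+2\tau^2V^2=O(1)$.

The equations are independent given $\omega$. By Chebyshev's inequality, $w$ gains at least $m\Gamma/2$ with probability $1-o(1)$. The regret bound then gives $G\ge m\Gamma/4$, and the test contradicts Assumption 1. □

*Proof of Lemma 10.* If $b$ is an even integer, let $\psi(t)=\operatorname{sgn}(t)|t|^b$ and consider odd $j$. Otherwise, let $\psi(t)=|t|^b$ and consider even $j$. By symmetry, $D_j(t_+^b)=D_j(\psi)/2$.

Suppose this vanishes for all such $j>j_0$, where $j_0$ has the same parity. Let $Q$ interpolate $\psi$ at $-j_0,-j_0+2,\dots,j_0$. It has degree at most $j_0$ and the parity of $\psi$. Induction over $j=j_0+2,j_0+4,\dots$ gives
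$$0=D_j(\psi-Q)=2^{1-j}(\psi-Q)(j).$$
So $Q(j)=j^b$ for infinitely many $j$, which forces $\deg Q=b$. This contradicts the parity of $Q$. □

### 6.2 Proper learners

A proper learner chooses $w_t$ in the unit ball before seeing $x_t$, and predicts $\sigma(\langle w_t,x_t\rangle)$.

**Theorem 11** (Improperness is necessary; restated). *Part 5 of Theorem 1 holds.*

*Proof.* Run such a learner on independent draws from an explicitly given distribution, and keep its best iterate. With probability $2/3$, this minimizes the risk to any inverse polynomial accuracy in polynomial time. We show that doing so decides whether a 3-uniform hypergraph on $[n]$ is 2-colorable, which is NP-hard (Lovász, 1973).

Let $p_\pm=\tanh(\frac12\pm u)$, and put
$$S(u)=\frac{p_++p_-}2=\frac{\sinh1}{\cosh1+\cosh2u}.$$
The addition formula gives $p_+p_-=2S(u)\coth1-1$. Set $h=1/(2\sqrt{3n})$ and $y^*=2S(h)-\coth1\in[-1,1]$. Then
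$$\tfrac12\big[(p_+-y^*)^2+(p_--y^*)^2\big]=2\big(S(u)-S(h)\big)^2+C_0,$$
where $C_0$ does not depend on $u$.

Let $\mathcal Z$ contain $e_i/\sqrt3$ for each vertex and $(e_i+e_j+e_l)/\sqrt3$ for each edge. With probability $\eta$, draw $x=(1,\pm z)/\sqrt2$ with a uniform sign and uniform $z\in\mathcal Z$, and label it $y^*$. Otherwise, draw $x=(1,0)/\sqrt2$ with label $\tanh\frac12$.

Write $w=\sqrt2\,(\alpha,v)$, and let $\Lambda(v)$ be the average over $z$ of $2(S(\langle v,z\rangle)-S(h))^2$. At $\alpha=\frac12$, the risk is $\eta(C_0+\Lambda(v))$. A proper coloring $\omega\in\{\pm1\}^n$ gives the feasible point $\alpha=\frac12$, $v=\omega/(2\sqrt n)$. There $\Lambda=0$, so the risk is $\eta C_0$.

Suppose instead that no proper coloring exists. Then every $v$ has some $z$ with $\big||\langle v,z\rangle|-h\big|\ge h/2$. Indeed, if no vertex qualifies, an edge that is monochromatic under the signs of $v$ does. Since $|S(u)-S(h)|=\Omega(|u^2-h^2|)$ on $[-1,1]$, we get $\Lambda(v)=\Omega(h^4/|\mathcal Z|)$.

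Moving $\alpha$ a distance $s$ from $\frac12$ costs $\Omega(s^2)$ on the second kind of example, and saves $O(\eta s)$ on the first. So the risk is always at least $\eta(C_0+\Lambda(v))-O(\eta^2)$. Taking $\eta$ to be a small multiple of $h^4/|\mathcal Z|$ leaves an inverse polynomial gap between the two cases. The gap survives rounding the data to polynomially many bits. □

## 7 Conclusion

For smooth neurons with non-vanishing derivative, and for regular likelihood models, improper learning gives polynomial running time at no cost in the order of the regret. Flat points raise the cost to a power of the dimension. Rough points make even slow rates hard.

Several questions remain. We do not settle the borderline case $b=2a$. For points of order $a\ge3$, the best exponent of $d$ lies between $a/2$ and $2a$. For $a=2$, we do not know whether there is any gap. The learner of Part II enumerates hints, and it would be useful to reach $O(d\log T)$ with a running time of absolute degree. Finally, Lemma 3 relies on the level sets of $\sigma$ being finite, so a sum of two neurons needs a new idea.

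## References

M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

A. Assos, A. Brahmbhatt, and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

P. Auer, M. Herbster, and M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

G. Bresler and A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016, 2026.

N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 2005.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning a single neuron with adversarial label noise via gradient descent. *COLT*, 2022.

I. Doron-Arad, I. Mehalel, and E. Mossel. Online realizable regression and applications for ReLU networks. arXiv:2602.19172, 2026.

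U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

D. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: the importance of being improper. *COLT*, 2018.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

S. Goel, V. Kanade, A. Klivans, and J. Thaler. Reliably learning the ReLU in polynomial time. *COLT*, 2017.

A. Gollakota, P. Gopalan, A. Klivans, and K. Stavropoulos. Agnostically learning single-index models using omnipredictors. *NeurIPS*, 2023.

E. Hazan and A. Risteski. Computational hardness of fast rates for online sparse PCA: improperness does not help. Manuscript, 2018.

D. Helmbold, J. Kivinen, and M. Warmuth. Relative loss bounds for single neurons. *IEEE Transactions on Neural Networks*, 1999.

R. Jézéquel, P. Gaillard, and A. Rudi. Mixability made efficient: fast online multiclass logistic regression. *NeurIPS*, 2021.

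S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*, 2011.

L. Lovász. Coverings and colorings of hypergraphs. *Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 1973.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 2011.

J. Šíma. Training a single sigmoidal neuron is hard. *Neural Computation*, 2002.

J. Takeuchi and A. Barron. Asymptotically minimax regret by Bayes mixtures for non-exponential families. *IEEE Information Theory Workshop*, 2013.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

Y. Zhang, J. Lee, and M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*, 2016.
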